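\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,times}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf The Price of Ignoring the Order of the Bins\\[4pt] in Distribution Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A conditional distribution is often estimated by cutting the range of the response into $m$ bins and training a multi-class classifier. Standard classifiers are \emph{order-blind}: renaming the classes only renames their outputs. We determine, up to a logarithmic factor, the minimax risk of such classifiers under the continuous ranked probability score. We assume $n$ observations, equal bins, a known covariate distribution, and bounded conditional densities whose series coefficients lie in a solid orthosymmetric set satisfying a size and a tail condition. Each basis function fixed in advance costs $1/n$, whereas $\ell$ basis functions selected from the data cost $(\ell+\sqrt{m\ell})/n$. The lower bound holds for every order-blind architecture, loss and optimizer. The matching classifier is allowed to have negative outputs. Minimizing the joint binary cross entropy over a sparse series model removes the term $\sqrt{m\ell}$ for every $m$. Hence, on sufficiently smooth sparse and inhomogeneous Besov classes, all order-blind classifiers are polynomially suboptimal for every deterministic choice of $m$. When no smoothness in the response is assumed, averaging over random partitions does not remove the extra term.
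\end{abstract}

\section{Introduction}

Probabilistic forecasting requires the whole conditional distribution of a response $Y$ given covariates $X$. A simple way to obtain it is to divide the range of $Y$ into bins and to estimate the bin probabilities with a classifier. Li, Bondell and Reich (2019) developed this idea into a general framework, whose attraction is that any multi-class method can be used. Similar reductions are common in deep learning [Imani and White (2018), Stewart et al.\ (2023), Guha et al.\ (2024)].

This article is motivated by an observation of Li et al. Their network was sensitive to the number of bins when trained with the multinomial likelihood. It was stable when trained with their joint binary cross entropy (JBCE), which scores cumulative probabilities. They pointed to small bin counts and to the neglected order of the bins, but their consistency theorem does not distinguish the two losses. Small counts cannot be the whole explanation, since the cumulative class frequencies among nearest neighbors do not change when cut-points are added. We therefore ask whether a better classifier, with a well chosen number of bins, could close the gap, or whether the reduction to unordered classes itself loses accuracy.

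Several lines of work bear on this question. For estimators that use the order of $Y$, the rates under the continuous ranked probability score (CRPS) match those of mean regression in many models [Pic et al.\ (2023), Madrid Padilla et al.\ (2025), Kunkel et al.\ (2026)]. For multinomial networks, Bos and Schmidt-Hieber (2022) give upper bounds on a truncated Kullback--Leibler risk that grow with the number of classes. Such bounds do not show that the cumulative probabilities must deteriorate. Closest to our mechanism is the work of Abramovich and Pensky (2019). In a Gaussian model with $m$ classes, their feature selection rule needs an effect of order $\sqrt m$ per feature, up to logarithms. Lower bounds from the symmetry of an algorithm are known for rotations of the covariates [Ng (2004), Ghosh et al.\ (2026)]. Finally, the gap between linear and nonlinear estimators over orthosymmetric sets is classical [Donoho et al.\ (1990), Donoho and Johnstone (1998)], and is a standard explanation for the advantage of deep networks [Suzuki (2019)]. We know of no earlier result that places order-blind classifiers within this gap.

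We locate them, up to a logarithmic factor, for equal bins and every series class satisfying the conditions of Section \ref{s:risk}. Ignoring the order costs nothing when the features are fixed in advance. It costs $\sqrt{m\ell}/n$ when $\ell$ features must be selected from the data. As $m$ grows, the best order-blind classifier thus moves from the nonlinear rate to the rate of a fixed series. The JBCE minimizer over a sparse series model does not pay this cost. For example, suppose that the density is bounded and depends on one unknown covariate out of $n$, with smoothness $s>1$ in that covariate. Up to logarithms, JBCE attains the minimax rate $n^{-2s/(2s+1)}$, while the best order-blind classifier with the best number of bins has rate $n^{-4s/(5s+1)}$.

Section \ref{s:setup} defines the estimators. Section \ref{s:risk} states the risk bounds, and Section \ref{s:ex} evaluates them in examples. Section \ref{s:disc} discusses their scope. The proofs of the theorems are in the appendix.

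\section{Distribution Estimation with and without the Order of the Bins}\label{s:setup}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $n\ge2$. The covariate has a known distribution $\mu$. The response $Y\in[0,1]$ has conditional density $f(y|x)$ and distribution function $F(y|x)$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\mu)$. The risk of an estimator is its expected excess CRPS,
\[
R(\hat F,f)=E\int_0^1\|\hat F(y|\cdot)-F(y|\cdot)\|^2\,dy .
\]

Divide $[0,1]$ into $m\ge2$ equal bins $T_1,\dots,T_m$. Let $G_i$ be the index of the bin containing $Y_i$, and let $p_j(x)=P(Y\in T_j|X=x)$. A \emph{classifier} is a possibly randomized rule that maps $(X_i,G_i)_{i\le n}$ to functions $\hat p_1,\dots,\hat p_m\in L^2(\mu)$. It gives the estimates
\begin{equation}\label{e:hist}
\hat f(y|x)=\sum_{j=1}^m\frac{\hat p_j(x)}{|T_j|}I(y\in T_j),\qquad \hat F(y|x)=\int_0^y\hat f(u|x)\,du .
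\end{equation}
We call the classifier \emph{probability-valued} if $\hat p(x)$ is always a probability vector. This is not required unless stated.

\subsection{Order-Blind Classifiers}

A classifier is \emph{order-blind} if, for every data set and every permutation $\pi$ of the labels, its output on $(X_i,\pi(G_i))_{i\le n}$ has the same distribution as $(\hat p_{\pi^{-1}(j)})_{j\le m}$.

The multinomial network of Li et al.\ is order-blind when its output units are initialized exchangeably. This remains true with dropout, weight decay, the usual gradient methods, and tuning by validation likelihood. Random forests, multi-class boosting and nearest neighbors are order-blind when ties are broken symmetrically. Any classifier becomes order-blind if the bins are given randomly shuffled names.

\subsection{Joint Binary Cross Entropy Loss}

For a function $q$ whose values are probability vectors, put $Q_j=q_1+\dots+q_j$. The loss of Li et al., which builds on Frank and Hall (2001), is
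\[
\mathrm{JBCE}(q)=-\sum_{j=1}^{m-1}\sum_{i=1}^n\big[I(G_i\le j)\log Q_j(X_i)+I(G_i>j)\log\{1-Q_j(X_i)\}\big].
\]
It uses the order of the bins through the sums $Q_j$.

\subsection{Ensemble Random Partitioning}\label{s:ens}

Li et al.\ also average over random partitions. Draw $K$ independent partitions, each with $m-1$ independent uniform cut-points. For each one, independently run a probability-valued order-blind classifier that sees only the covariates and the labels. The \emph{ensemble estimator} is the average of the $K$ estimates (\ref{e:hist}).

\section{Minimax Risk}\label{s:risk}

Let $\psi_0=1,\psi_1,\psi_2,\dots$ be orthonormal in $L^2(\mu)$. Let $\Theta$ be a nonempty set of sequences $(\theta_a)_{a\ge1}$, and $N$ a positive integer, such that:
\begin{enumerate}[label=(\roman*)]
\item If $\theta\in\Theta$ and $|\theta'_a|\le|\theta_a|$ for all $a$, then $\theta'\in\Theta$.
\item $\sum_a|\theta_a\psi_a(x)|\le1/2$ for all $x$ and all $\theta\in\Theta$.
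\item $\sum_{a>N}\theta_a^2\le1/n$ for all $\theta\in\Theta$.
\end{enumerate}
Condition (i) says that $\Theta$ is solid and orthosymmetric. Convexity is not needed. Condition (ii) keeps the truncated expansions below nonnegative. Condition (iii) enters only the upper bounds, through $L=\log(5Nn)$. In all our examples $L\asymp\log n$.

Fix $B\ge5$ and $\beta\in[0,1]$. The class $\cF$ consists of the conditional densities
\[
f(y|x)=f_0(y)\Big\{1+\sum_{a\ge1}\theta_a(y)\psi_a(x)\Big\},\qquad \big(\sup_y|\theta_a(y)|\big)_{a\ge1}\in\Theta,
\]
that satisfy $f\le B$ and $|f(y|x)-f(y'|x)|\le B|y-y'|^\beta$. Here $f_0$ is the unknown marginal density of $Y$. The case $\beta=0$ imposes no smoothness in $y$. We put $\gamma=2+2\beta$ and $R(\hat F)=\sup_{f\in\cF}R(\hat F,f)$.

The error of approximating $\Theta$ with $k$ fixed terms and $\ell$ freely selected terms is
\[
\delta(k,\ell)=\inf_{|\Lambda|\le k}\ \sup_{\theta\in\Theta}\ \min_{|S|\le\ell}\ \sum_{a\notin\Lambda\cup S}\theta_a^2 .
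\]
Our results are expressed through
\begin{equation}\label{e:rho}
\rho_m=\min_{k,\ell\ge0}\Big\{\delta(k,\ell)+\frac{1+k+\ell+\sqrt{m\ell}}{n}\Big\}.
\end{equation}
This quantity is nondecreasing in $m$. At one end, $\rho_0$ is the usual benchmark for nonlinear estimation. At the other, $\rho_\infty$, defined by setting $\ell=0$, is the benchmark for a series with a fixed set of terms. In the three theorems, the positive constants $c$ and $C$ depend only on $B$. In particular $\mu$, $(\psi_a)$ and $\Theta$ may depend on $n$.

\begin{theorem}\label{t:main}
Under conditions (i) to (iii), the following hold for all $n,m\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Every estimator based on $(X_i,Y_i)_{i\le n}$ has $R(\hat F)\ge c\rho_0$.
\item Every order-blind classifier has $R(\hat F)\ge c\,(m^{-\gamma}+\rho_m)$.
\item Some order-blind classifier has $R(\hat F)\le C(m^{-\gamma}+L\rho_m)$.
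\item If $|\psi_a|\le A$ for all $a$, some probability-valued order-blind classifier has $R(\hat F)\le C_A(m^{-\gamma}+L\rho_m+m^2\rho_m^2)$, where $C_A$ depends only on $A$ and $B$.
\end{enumerate}
\end{theorem}

The proof of (b) applies to $\hat F(y|x)=\sum_j\hat p_j(x)g_j(y)$ for any fixed bounded functions $g_j$. Smoothing the fitted histogram with a fixed kernel therefore does not help.

To isolate the effect of the loss, let $\cM_\ell$ be the following model. It consists of the functions $q$, with probability vectors as values, whose $m$ coordinates all lie in the span of $\psi_0$ and one common set of at most $\ell$ of the functions $\psi_1,\dots,\psi_N$.

\begin{theorem}\label{t:jbce}
Under conditions (i) to (iii), there is an $\ell$, not depending on $m$, such that for all $m\ge2$ a minimizer of JBCE over $\cM_\ell$ satisfies
\[
R(\hat F)\le C(m^{-\gamma}+L\rho_0).
\]
\end{theorem}

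Thus JBCE is minimax up to the factor $L$ for every $m\ge\rho_0^{-1/\gamma}$. The model $\cM_\ell$ is symmetric in the labels. Maximizing the multinomial likelihood over this same model, with symmetric tie-breaking, is order-blind and so is subject to Theorem \ref{t:main}(b).

An ensemble combines different partitions, so Theorem \ref{t:main}(b) does not apply to it directly. It nevertheless pays nearly the same price for selecting features.

\begin{theorem}\label{t:ens}
Under conditions (i) to (iii) with $\beta=0$, for all $m\ge2$ and $K\ge1$, every ensemble estimator of Section \ref{s:ens} satisfies
\[
R(\hat F)\ge c\Big\{m^{-4}+\frac{\rho_m}{\sqrt{\log(mn)}}\Big\}.
\]
\end{theorem}

We next optimize the number of bins. Put $\rho^*=\inf_{m\ge2}(m^{-\gamma}+\rho_m)$.

\begin{corollary}\label{c:tune}
Under conditions (i) to (iii), the infimum of $R(\hat F)$ over all $m$ and all order-blind classifiers lies between $c\rho^*$ and $CL\rho^*$. If $|\psi_a|\le A$ for all $a$, the same holds for probability-valued classifiers, with $C_A$ in place of $C$. Moreover,
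\[
\min\{\rho_\infty,\ n^{-2\gamma/(2\gamma+1)}\}\ \le\ \rho^*\ \le\ C\{\rho_0+n^{-\gamma/(\gamma+1)}\}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{t:main}(b,c). For the second, take the smallest $m\ge2$ with $m^{-\gamma}\le2\rho^*$. Monotonicity gives $\rho_m\le2\rho^*$. Since $\rho^*\le2$ and $\gamma\ge2$, we also have $m^2\rho^*\le C$, so (d) applies. The lower bound on $\rho^*$ follows from $\rho_m\ge\min(\rho_\infty,\sqrt m/n)$. The upper bound follows from $\rho_m\le2\rho_0+m/n$ with $m\asymp n^{1/(\gamma+1)}$.
\end{proof}

For $\beta=0$ this gives two thresholds that do not depend on $\Theta$. If the minimax rate is no faster than $n^{-2/3}$, a well tuned order-blind classifier attains it up to the factor $L$. If a fixed series already attains $n^{-4/5}$, no order-blind classifier improves on $\rho_\infty$ by more than a constant factor.

\section{Examples}\label{s:ex}

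In both examples $\mu$ is uniform on a cube, and the radius $\epsilon>0$ is a constant small enough for (ii). The symbol $\asymp$ hides constants that do not depend on $n$ or $m$.

\subsection{One Relevant Covariate}

Let $X$ have $n$ coordinates. Use the functions $\sqrt2\cos(\pi ix_e)$, with $e\le n$ and $i\ge1$, ordered by frequency. Let $\Theta$ consist of the sequences that involve a single coordinate $e$ and satisfy $\sum_ii^{2s}\theta_{e,i}^2\le\epsilon^2$, where $s>1/2$. Then (iii) holds with $N=n^2$.

If $k<n$, some coordinate has no fixed term, and $\delta(k,\ell)\asymp(1+\ell)^{-2s}$. For the upper bound, select the first $\ell$ frequencies. For the lower bound, put equal coefficients on the first $2\ell+1$ frequencies of that coordinate. Since $k\ge n$ costs at least one in (\ref{e:rho}),
\[
\rho_m\asymp n^{-\frac{2s}{2s+1}}+\min\Big\{1,\Big(\frac m{n^2}\Big)^{\frac{2s}{4s+1}}\Big\},
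\qquad
\rho^*\asymp n^{-\frac{2s}{2s+1}}+n^{-\frac{4s}{4s+1+2s/\gamma}} .
\]
Order-blind classifiers are polynomially suboptimal for every $m$ exactly when $s>1+\beta$. With $m\ge n^2$ bins they are not even uniformly consistent. For $\beta=0$ and $s>2$, Theorem \ref{t:ens} shows that ensembles are also polynomially suboptimal for all $m$ and $K$.

\subsection{Besov and Barron Classes}

Let $\Theta=\{\theta:\sum_a(a^\sigma|\theta_a|)^p\le\epsilon^p\}$ with $0<p<2$ and $\sigma>0$, and put $\tau=1/p-1/2$. For periodized compactly supported wavelets on $[0,1]^d$ and $\sigma>1/2$, this is the Besov body $B^s_{p,p}$ with $s/d=\sigma+\tau$. For the trigonometric basis and $p=1$, it is a periodic spectral Barron class of order $\sigma d$.

For $\ell\le k$ we have $\delta(k,\ell)\asymp(1+k)^{-2\sigma}(1+\ell)^{-2\tau}$. For the upper bound, fix the first $k$ terms and note that the $i$th largest remaining coefficient is at most $\epsilon(1+k)^{-\sigma}i^{-1/p}$. For the lower bound, put equal coefficients on $2\ell+1$ of the first $k+2\ell+1$ indices, chosen outside $\Lambda$.

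Up to constants, a cost $D/n$ in (\ref{e:rho}) allows $k=\lfloor D\rfloor$ and $\ell=\lfloor\min(D,D^2/m)\rfloor$. Balancing the two terms gives
\[
\rho_m\asymp
\begin{cases}
n^{-2(\sigma+\tau)/(2\sigma+2\tau+1)}, & m\le n^{1/(2\sigma+2\tau+1)},\\[3pt]
\big(m^{\tau}/n^{\sigma+2\tau}\big)^{2/(2\sigma+4\tau+1)}, & n^{1/(2\sigma+2\tau+1)}\le m\le n^{2/(2\sigma+1)},\\[3pt]
n^{-2\sigma/(2\sigma+1)}, & m\ge n^{2/(2\sigma+1)}.
\end{cases}
\]
The first and last lines are the classical nonlinear and linear rates. Consequently $\rho^*\asymp n^{-\alpha}$, where
\[
\alpha=\operatorname{median}\Big\{\frac{2\sigma+2\tau}{2\sigma+2\tau+1},\ \frac{2\sigma+4\tau}{2\sigma+4\tau+1+2\tau/\gamma},\ \frac{2\sigma}{2\sigma+1}\Big\}.
\]
This is slower than the minimax rate exactly when $\sigma+\tau>1+\beta$. It equals the linear rate exactly when $\sigma\ge2+2\beta$. Table \ref{tab} lists three cases.

\begin{table}[h]
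\centering
\begin{tabular}{lccc}
\hline
Class & Fixed series & Order-blind, best $m$ & JBCE, large $m$\\
\hline
One relevant covariate, $s=2$ & $1$ & $n^{-8/11}$ & $n^{-4/5}$\\
$B^2_{1,1}$ on $[0,1]$ & $n^{-3/4}$ & $n^{-10/13}$ & $n^{-4/5}$\\
$B^3_{1,1}$ on $[0,1]$ & $n^{-5/6}$ & $n^{-5/6}$ & $n^{-6/7}$\\
\hline
\end{tabular}
\caption{Rates for $\beta=0$, up to Logarithmic Factors}\label{tab}
\end{table}

\section{Discussion}\label{s:disc}

For the classes studied here, sensitivity to the number of bins is a property of the reduction to unordered classes. An order-blind classifier can learn which features matter only by comparing observations that fall in the same bin, and finer bins leave fewer such pairs. A cumulative loss pools the evidence across bins. This agrees qualitatively with the experiments of Li et al., although our statements concern worst-case rates.

The lower bounds cover their multinomial networks and the ensembles of those networks. They do not cover procedures that bring the order back, for instance by smoothing the training labels over neighboring bins or by choosing among fits with a validation CRPS.

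The upper bounds use knowledge of $\mu$ and $\Theta$ and an exhaustive search over subsets. Theorem \ref{t:jbce} concerns a series model, and makes no claim about a softmax network trained by gradient descent. Outside the cases settled by Theorem \ref{t:main}(d), we have not determined whether requiring nonnegative outputs adds a further cost. We also do not claim that the term $m^{-4}$ in Theorem \ref{t:ens} is sharp.

\section{Appendix}

We first prove the lower bounds and then the upper bounds. Pairing the bins with random signs follows Paninski (2008). The use of the risk at a null distribution to control a correlation is in the spirit of Brown and Low (1996). The scale $t+\sqrt{mt}$ in Lemma \ref{l:test} is familiar from identity testing [Diakonikolas et al.\ (2018)], and the scan over sparse directions from sparse principal components [Berthet and Rigollet (2013)]. Theorem \ref{t:jbce} applies a standard bracketing argument [Wong and Shen (1995)] at each cut-point.

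\subsection{Proof of Theorem \ref{t:main}(a)}

For a statistic $Z$ with values in $L^2(\mu)$, put
\[
\cE(Z)=\sup_{f\in\cF}E\|Z-E(2Y-1|X=\cdot)\|^2 .
\]
To an estimator $\hat F$ we associate $Z=1-2\int_0^1\hat F(y|\cdot)\,dy$. Jensen's inequality gives $\cE(Z)\le4R(\hat F)$, so it suffices to bound $\cE(Z)$ from below. We use the densities
\[
f_h(y|x)=f_0(y)\{1+(2y-1)h(x)\},\qquad h=\sum_a\theta_a\psi_a,\quad\theta\in\Theta,
\]
with $f_0$ symmetric about $1/2$. They satisfy $E(2Y-1|X)=\kappa h(X)$, where $\kappa=\int(2y-1)^2f_0$. For $f_0=1$ they belong to $\cF$, and $\kappa=1/3$.

\begin{lemma}\label{l:flat}
Let $m\ge0$, $r=\rho_m/6$ and $\eta=\max\{1/n,\ m/(n^2r)\}$, and suppose that $nr\ge1$. For every $\Lambda$ with $|\Lambda|\le nr$, there is a finitely supported $\theta\in\Theta$ that vanishes on $\Lambda$ and has $\sum_a\theta_a^2=r$ and $\max_a\theta_a^2\le\eta$.
\end{lemma}

\begin{proof}
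Take $k=\lfloor nr\rfloor$ and $\ell=\lfloor r/\eta\rfloor$. Each of $1$, $k$, $\ell$ and $\sqrt{m\ell}$ is at most $nr$, so (\ref{e:rho}) gives $\delta(k,\ell)\ge2r$. Hence some $\theta\in\Theta$ has $\sum_{a\notin\Lambda\cup S}\theta_a^2>r$ whenever $|S|\le\ell$. Set its coordinates in $\Lambda$ to zero, and replace the others by $\min(|\theta_a|,\sqrt\eta)$. If more than $\ell$ coordinates are capped, the new sum of squares is at least $(\ell+1)\eta>r$. Otherwise the uncapped coordinates alone contribute more than $r$. By (i) we may now truncate and rescale.
\end{proof}

Suppose that $\theta\in\Theta$ is finitely supported, with $0\le\theta_a\le n^{-1/2}$. Take $f_0=1$ and $h=\sum_a\varepsilon_a\theta_a\psi_a$ with independent uniform signs $\varepsilon_a$. Since $f_h\ge1/2$, changing one sign gives a $\chi^2$ divergence of at most $8/(3n)$ per observation. The Kullback--Leibler divergence between the samples is therefore at most $8/3$. The two error probabilities of any test between them sum to at least $e^{-8/3}/2$ [Tsybakov (2009), Lemma 2.6]. Averaging over the signs, as in Assouad's lemma,
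\[
9\,\cE(Z)\ge E\|3Z-h\|^2\ge\sum_a\theta_a^2\,P(\varepsilon_a\ip Z{\psi_a}\le0)\ge c\sum_a\theta_a^2 .
\]
The same argument with the constants $h=\pm1/(2\sqrt n)$, which also give members of $\cF$, shows that $\cE(Z)\ge c/n$. Together with Lemma \ref{l:flat}, this proves for every statistic $Z$ that
\begin{equation}\label{e:easy}
\cE(Z)\ge c\rho_m\qquad\text{if } nr<1\text{ or } m\le nr,\quad\text{where } r=\rho_m/6 .
\end{equation}
The case $m=0$ is part (a). \qed

\subsection{Proof of Theorem \ref{t:main}(b)}

Let $I_1,\dots,I_M$ partition $[0,1]$, up to null sets, into sets that are symmetric about $1/2$. For $v\in\{-1,1\}^M$ and $y\in I_j$, put $\phi_v(y)=y$ if $v_j=1$ and $\phi_v(y)=1-y$ if $v_j=-1$. Let $\cD^v$ be the data set $\cD$ with $\phi_v$ applied to every response.

Let $P_0$ be the law of the sample when $f=f_0$. Call $Z$ \emph{additive} if there are possibly randomized statistics $b_0,\dots,b_M$, with values in $L^2(\mu)$, such that for $P_0$-almost every $\cD$ and every $v$,
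\[
Z(\cD^v)\quad\text{has the same distribution as}\quad b_0(\cD)+\sum_{j=1}^Mv_jb_j(\cD).
\]

\begin{lemma}\label{l:add}
Suppose that $f_0$ is symmetric, $\kappa\ge1/4$, every $f_h$ belongs to $\cF$, and $\int_{I_j}f_0\le2/m$ for all $j$. Then every additive $Z$ has $\cE(Z)\ge c\rho_m$.
\end{lemma}

\begin{proof}
Let $r=\rho_m/6$. By (\ref{e:easy}) we may assume $1\le nr<m$, so that $\eta=m/(n^2r)$.

\emph{Step 1: a prior.} Let $\mathcal W$ be the set of sequences $(\theta_a^2)$, where $\theta\in\Theta$ is finitely supported, $\sum_a\theta_a^2=r$ and $\max_a\theta_a^2\le\eta$. It is nonempty by Lemma \ref{l:flat}. Let $w^*$ be the point of smallest norm in its closed convex hull in $\ell^2$. Then $w^*\ge0$ and $\sum_aw^*_a\le r$, so $\Lambda=\{a:w_a^*>1/n\}$ has at most $nr$ elements. Lemma \ref{l:flat} gives a $w\in\mathcal W$ that vanishes on $\Lambda$. By the minimality of $w^*$,
\[
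\sum_a(w_a^*)^2\le\sum_aw_a^*w_a\le r/n .
\]
Hence there is a random $w\in\mathcal W$, taking finitely many values, with $\sum_a(Ew_a)^2\le2r/n$. Put $h=\frac12\sum_a\varepsilon_a\sqrt{w_a}\,\psi_a$ with independent uniform signs. Then $\|h\|^2=r/4$.

Let $(w',h')$ be an independent copy of $(w,h)$, and put $\omega=\ip h{h'}$. By (ii), $|\omega|\le1$. Given $w$ and $w'$, the variable $\omega$ is a Rademacher sum with variance
\[
\zeta^2=\frac1{16}\sum_aw_aw_a'\le\frac{\eta r}{16}=\frac m{16n^2}.
\]
When $\zeta>0$, such a sum satisfies $Ee^{\omega^2/(4\zeta^2)}\le\sqrt2$. Since $ue^{u/16}\le2e^{u/4}$ for $u\ge0$, we obtain
\begin{equation}\label{e:overlap}
E\big[\omega^2e^{n^2\omega^2/m}\big]\le3E\zeta^2\le\frac{3r}{8n}.
\end{equation}

\emph{Step 2: a second moment.} Let $v$ be uniform and independent of $h$, and put $v_0=1$. Let $\cL_{h,v}$ be the likelihood ratio, relative to $P_0$, of a sample with conditional density $f_0(y)\{1+v_j(2y-1)h(x)\}$ for $y\in I_j$. If $\cD$ is such a sample, then $\cD^v$ is a sample from $f_h$. Define
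\[
\Psi_j(\cD)=E_{h,v}[v_j\,h\,\cL_{h,v}(\cD)]\in L^2(\mu),\qquad j=0,\dots,M .
\]
We have $\Psi_0=0$, because $\cL_{-h,-v}=\cL_{h,v}$. Put $\kappa_j=\int_{I_j}(2y-1)^2f_0$, so that $\sum_j\kappa_j\le1$ and $\sum_j\kappa_j^2\le2/m$. For an independent copy $v'$, the variables $\xi_j=v_jv_j'$ are independent uniform signs. Since each $I_j$ is symmetric,
\[
E_0[\cL_{h,v}\cL_{h',v'}]=\Big(1+\omega\sum_i\kappa_i\xi_i\Big)^n .
\]
For $U$ uniform on $[-1,1]$ and a polynomial $g$, we have $E[\xi_jg(\xi_j)]=Eg'(U)$. Thus, for $j\ge1$,
\begin{align*}
E_0\|\Psi_j\|^2&=E\Big[\omega\,\xi_j\Big(1+\omega\sum_i\kappa_i\xi_i\Big)^n\Big]\\
&=n\kappa_jE\Big[\omega^2\Big(1+\omega\kappa_jU+\omega\sum_{i\ne j}\kappa_i\xi_i\Big)^{n-1}\Big]
\le n\kappa_jE\big[\omega^2e^{n^2\omega^2/m}\big].
\end{align*}
The last step uses $0\le1+u\le e^u$ for $u\ge-1$, and the bound $e^{u^2/2}$ on the moment generating functions of $U$ and $\xi_i$. By (\ref{e:overlap}), $\sum_jE_0\|\Psi_j\|^2\le3r/8$.

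\emph{Step 3: comparison of risks.} Put $\cE_1=\cE(Z)/\kappa^2$, which we may assume finite. The law $P_0$ is invariant under $\cD\mapsto\cD^v$ and corresponds to $h=0$. Hence $E_0\|\sum_{j=0}^Mv_jb_j/\kappa\|^2\le\cE_1$ for every $v$. Averaging over $v$ gives $\sum_jE_0\|b_j/\kappa\|^2\le\cE_1$. Now draw $h$ from the prior and the data from $f_h$. Additivity and the Cauchy--Schwarz inequality give
\[
\frac r4-\frac{\sqrt{r\cE_1}}2\le E\ip{Z/\kappa}h=\sum_{j=0}^ME_0\ip{b_j/\kappa}{\Psi_j}\le\sqrt{\frac{3r\cE_1}8}.
\]
Therefore $\cE_1\ge r/25$.
\end{proof}

To prove (b), take $f_0=1$ and $I_j=T_j\cup T_{m+1-j}$ for $j\le\lceil m/2\rceil$. The map $\phi_v$ acts on the labels by a permutation $\pi_v$, and $\pi_v(i)$ depends on only one coordinate of $v$. We have $Z=1+\sum_id_i\hat p_i$ for fixed numbers $d_i$. By order-blindness, $Z(\cD^v)$ is distributed as $1+\sum_id_{\pi_v(i)}\hat p_i(\cD)$. Every function of one sign is affine, so $Z$ is additive. Lemma \ref{l:add} gives $R(\hat F)\ge c\rho_m$.

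Finally, the densities $1$ and $1+\frac12m^{-\beta}\sin(2\pi my)$ belong to $\cF$ and give the same law of $(X,G)$. Their distribution functions differ by $m^{-1-\beta}\{1-\cos(2\pi my)\}/(4\pi)$. Every classifier therefore has risk at least $cm^{-\gamma}$ at one of them. \qed

\subsection{Proof of Theorem \ref{t:ens}}

Definition (\ref{e:rho}) implies $\rho_1\le2\rho_0$, and $\rho_m\le\sqrt{m/m'}\,\rho_{m'}$ for $0<m'\le m$. Put $M=\lfloor(m-1)/\{6\log(4mn)\}\rfloor$. If $M=0$, then $m\le C\log(mn)$, and Theorem \ref{t:main}(a) gives the second term of the bound.

Suppose that $M\ge1$. Divide $[0,1]$ into $2M$ equal cells, and let the $I_j$ be the mirror-image pairs of cells. Let $f_0=3$ on the middle third of each cell, and $f_0=0$ elsewhere. Then $f_h\le9/2$, so $f_h\in\cF$. Also $\kappa\ge(\int|2y-1|f_0)^2=1/4$ and $\int_{I_j}f_0=1/M$.

Call a set $\mathcal C$ of cut-points \emph{good} if it meets each of the $4M$ outer thirds of the cells. This fails with probability at most $4Me^{-(m-1)/(6M)}\le1/n$. Write $Z=K^{-1}\sum_kZ_k$, where $|Z_k|\le1$ is the statistic of the $k$th member. Let $Z^\circ$ be the same average with $Z_k$ replaced by zero when its cut-points are not good. Then $E\|Z-Z^\circ\|^2\le1/n$.

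We claim that $Z^\circ$ is additive. The set $\phi_v(\mathcal C)$ has the same law as $\mathcal C$, and is good exactly when $\mathcal C$ is. We may thus compute a member on $\cD^v$ with the cut-points $\phi_v(\mathcal C)$. For good $\mathcal C$, match the bins of the two partitions as follows.
\begin{itemize}
\item A bin between two cut-points of the same cell is matched with its image under $\phi_v$.
\item Every other bin contains exactly one cell endpoint, possibly $0$ or $1$, and no observation. It is matched with the bin of $\phi_v(\mathcal C)$ that contains the same endpoint.
\end{itemize}
This bijection carries the labels of $(\cD,\mathcal C)$ to those of $(\cD^v,\phi_v(\mathcal C))$. Let $l_i(v)$ and $u_i(v)$ be the ends of the bin matched with bin $i$. By order-blindness, the member's statistic is distributed as
\[
\sum_i\hat p_i(\cD,\mathcal C)\{l_i(v)+u_i(v)-1\}.
\]
Each of $l_i(v)$ and $u_i(v)$ depends on at most one coordinate of $v$, so this expression is affine in $v$. The members are independent given the data, and the claim follows.

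Lemma \ref{l:add}, with $2M$ in place of $m$, now gives $c\rho_{2M}\le\cE(Z^\circ)\le8R(\hat F)+2/n$. Since $R(\hat F)\ge c/n$ and $\rho_{2M}\ge\sqrt{2M/m}\,\rho_m$, the second term of the bound follows.

For the first term, take $f(y|x)=1+\frac12\sin(2\pi\nu y)$ with $\nu=256m^2$. The shortest bin of a random partition has length below $1/(16m^2)$ with probability at most $1/16$. Outside this event, every histogram density on the partition integrates $\sin(2\pi\nu y)$ to at most $16m^2/(\pi\nu)\le1/16$. Under $f$ the integral is $1/4$. Integrating by parts, we find for every $x$ that
\[
\frac18\le E\int(f-\hat f)\sin(2\pi\nu y)\,dy=2\pi\nu\,E\int(\hat F-F)\cos(2\pi\nu y)\,dy .
\]
Hence $R(\hat F)\ge(16\pi\nu)^{-2}$. \qed

\subsection{Proof of Theorem \ref{t:main}(c,d)}

Write $F_j=F(j/m|\cdot)$ and $\hat F_j=\hat p_1+\dots+\hat p_j$. The linear interpolant of $F$ at the cut-points is within $Bm^{-1-\beta}$ of $F$. By convexity, every classifier therefore satisfies
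\begin{equation}\label{e:disc}
R(\hat F,f)\le2B^2m^{-\gamma}+\frac2m\sum_{j=1}^mE\|\hat F_j-F_j\|^2 .
\end{equation}

We use three independent samples whose sizes are Poisson with mean $n'=n/6$. By Chebyshev's inequality, their total size exceeds $n$ with probability at most $2/n$. In that event we output $\hat p_j=1/m$, which adds at most $2/n$ to the risk. The first two samples are used to test whether a direction $u$ matters.

\begin{lemma}\label{l:test}
Let $\|u\|=1$, $t\ge1$ and $n'r\ge t+\sqrt{mt}$. There is a test, invariant under permutations of the labels, such that for every $f\le B$ both of the following hold with probability at least $1-4e^{-t}$.
\begin{enumerate}[label=(T\arabic*)]
\item If $\max_j|\ip{p_j}u|\le\sqrt r/m$, the test accepts.
\item If the test accepts, then $\sum_j|\ip{p_j}u|\le C\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=n'r/m$, so that $t\le\min(m\lambda,m\lambda^2)$, and put $\alpha_j=n'\sqrt r\ip{p_j}u$. The hypothesis of (T1) is $\max_j|\alpha_j|\le\lambda$. The conclusion of (T2) is $\sum_j|\alpha_j|\le Cm\lambda$.

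Let $z$ be $\sqrt r\,u$ clipped to $[-1,1]$. Both $z$ and $\sin z$ are within $ru^2$ of $\sqrt r\,u$. Also $n'\ip{p_j}{ru^2}\le B\lambda$, because $p_j\le B/m$. Hence
\[
\alpha_j'=n'\ip{p_j}z\quad\text{and}\quad\alpha_j''=n'\ip{p_j}{\sin z}
\]
are both within $B\lambda$ of $\alpha_j$. Let $V_j$ and $V_j'$ be the sums of $z(X_i)I(G_i=j)$ over the first and the second sample. These $2m$ variables are independent, and
\begin{equation}\label{e:pois}
Ee^{sV_j}=\exp\{n'\ip{p_j}{e^{sz}-1}\}\qquad\text{for complex } s,
\end{equation}
with the inner product extended linearly. In particular, $Ee^{s(V_j-\alpha_j')}\le e^{B\lambda}$ for real $|s|\le1$.

\emph{First statistic.} Let $H=\log\cosh$ and $W_1=\sum_jH(V_j)$. The last bound gives $Ee^{W_1}\le\exp\{\sum_jH(\alpha_j')+Bm\lambda\}$. By convexity,
\[
H(V_j)\ge H(\alpha_j')+\tanh(\alpha_j')(V_j-\alpha_j'),
\]
so $Ee^{-W_1}\le\exp\{-\sum_jH(\alpha_j')+Bm\lambda\}$. The function $H$ is 1-Lipschitz and $t\le m\lambda$. By Markov's inequality, with probability at least $1-2e^{-t}$,
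\[
\Big|W_1-\sum_jH(\alpha_j)\Big|\le(2B+1)m\lambda .
\]
We work on this event and reject if $W_1>(2B+2)m\lambda$. This does not happen under the hypothesis of (T1), since $H(x)\le|x|$. If it does not happen, then $\sum_jH(\alpha_j)\le Cm\lambda$. As $|x|\le3H(x)$ for $|x|\ge1$, it follows that $\sum_j|\alpha_j|\le m+Cm\lambda$. This completes the proof when $\lambda\ge1$.

\emph{Second statistic.} When $\lambda<1$, we also use $W_2=\sum_j\sin V_j\sin V_j'$. By (\ref{e:pois}),
\[
s_j:=E\sin V_j=e^{-d_j}\sin\alpha_j'',\qquad d_j=n'\ip{p_j}{1-\cos z}\in[0,B].
\]
Moreover $\operatorname{Var}(\sin V_j)\le\operatorname{Var}V_j\le B\lambda$. Thus $W_2$ has mean $\bar W=\sum_js_j^2$ and variance at most $2B\bar W+B^2m\lambda^2$. Its terms are independent and bounded by one, and $t\le m\lambda^2$. Bernstein's inequality gives a constant $C_1$, depending only on $B$, such that with probability at least $1-2e^{-t}$,
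\[
|W_2-\bar W|\le\bar W/2+C_1m\lambda^2 .
\]
We also reject if $W_2>\{2(B+1)^2+C_1\}m\lambda^2$. Under the hypothesis of (T1) we have $\bar W\le(B+1)^2m\lambda^2$, so this does not happen. If neither statistic rejects, then $\bar W\le Cm\lambda^2$ and $\sum_jH(\alpha_j'')\le Cm\lambda$. Separating the cases $|\alpha_j''|\le1$ and $|\alpha_j''|>1$ shows that $|\alpha_j''|\le C|s_j|+3H(\alpha_j'')$. Therefore
\[
\sum_j|\alpha_j|\le Bm\lambda+C\sqrt{m\bar W}+Cm\lambda\le C'm\lambda. \qedhere
\]
\end{proof}

\emph{Selection.} Let $(k,\ell)$ attain the minimum in (\ref{e:rho}), and let $\Lambda$ attain $\delta(k,\ell)$ to within $1/n$. Fix $f\in\cF$ and put $\theta_a=\sup_y|\theta_a(y)|$. By (iii), there is a set $S^*\subset\{1,\dots,N\}\setminus\Lambda$ with $|S^*|\le\ell$ and
\[
\sum_{a\notin\Lambda\cup S^*}\theta_a^2\le\Delta:=\delta(k,\ell)+2/n .
\]
Put $t=\ell L$ and $r=B^2\Delta+(t+\sqrt{mt})/n'$, so that $r\le CL\rho_m$. If $\ell=0$, let $\hat S=\emptyset$.

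Otherwise, for each nonempty $S\subset\{1,\dots,N\}$ with $|S|\le\ell$, take a $1/2$-net with at most $5^\ell$ points in the unit sphere of $\operatorname{span}(\psi_a:a\in S)$. Run the test of Lemma \ref{l:test} at every net point. With probability at least $1-4(5N)^\ell e^{-t}\ge1-4/n$, properties (T1) and (T2) hold for all these tests. Let $\hat S$ be the first set, in a fixed list of the subsets of $\{1,\dots,N\}$ of size at most $\ell$, such that all tests belonging to sets disjoint from $\Lambda\cup\hat S$ accept. If there is none, let $\hat S=\emptyset$.

On the good event the set $S^*$ qualifies. Indeed, a unit vector $u$ belonging to a set disjoint from $\Lambda\cup S^*$ has
\[
|\ip{p_j}u|\le\sqrt\Delta\int_{T_j}f_0\le B\sqrt\Delta/m\le\sqrt r/m .
\]
So $\hat S$ qualifies too, and the tests belonging to $S^*\setminus\hat S$ accept. The seminorm $u\mapsto\sum_i|\ip{p_i}u|$ is then at most $C\sqrt r$ on that net, and hence at most $2C\sqrt r$ on that sphere. It dominates $|\ip{F_j}u|$ for every $j$, so
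\[
\sum_{a\in S^*\setminus\hat S}\ip{F_j}{\psi_a}^2\le4C^2r .
\]
Also $F_j$ lies in the closed span of the $\psi_a$, with $|\ip{F_j}{\psi_a}|\le\theta_a$ for $a\ge1$. Put $\Gamma=\{0\}\cup\Lambda\cup\hat S$. The squared distance from $F_j$ to $\operatorname{span}(\psi_a:a\in\Gamma)$ is thus at most $\Delta+4C^2r$ on the good event. It is always at most one.

\emph{Estimation.} From the third sample, define
\[
\hat p_j(x)=\frac1{n'}\sum_i\Phi(x,X_i)I(G_i=j),\qquad\Phi(x,x')=\sum_{a\in\Gamma}\psi_a(x)\psi_a(x').
\]
This classifier is order-blind, because $\hat S$ is invariant under relabeling. Given $\hat S$, the mean of $\hat F_j$ is the projection of $F_j$, and its integrated variance is at most $|\Gamma|/n'\le6\rho_m$. Hence $E\|\hat F_j-F_j\|^2\le CL\rho_m$, and (\ref{e:disc}) proves (c).

\emph{Nonnegativity.} For (d), fix $x$ and $\hat S$. Put $\bar p_j=\int_{T_j}f_0$ and $D=6A^2\rho_m\ge\Phi(x,x)/n'$. The variables $\hat p_j(x)$ are independent. By (ii), $\hat p_j(x)$ has mean at least $\bar p_j/2$ and variance at most $2\bar p_jD$. It vanishes if $\bar p_j=0$.

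The negative part of a number $u$ is at most $(u-a)^2/(4a)$ for every $a>0$. Taking $a$ to be the mean gives $E\{\hat p_j(x)_-\}\le D$. The negative part is 1-Lipschitz, so $e(x)=\sum_j\hat p_j(x)_-$ satisfies
\[
E\,e(x)^2\le m^2D^2+2D .
\]
Also $\sum_j\hat p_j(x)$ has mean one and variance at most $2D$. Replace $\hat p(x)$ by its normalized positive part, or by the uniform vector if that part is zero. This preserves order-blindness and changes every cumulative sum by at most $2e(x)+|\sum_j\hat p_j(x)-1|$. Part (d) follows from (\ref{e:disc}). \qed

\subsection{Proof of Theorem \ref{t:jbce}}

A minimizer exists, since $\cM_\ell$ is a finite union of compact finite-dimensional sets and JBCE is lower semicontinuous. Let $\mathcal G$ be the set of $[0,1]$-valued functions in the span of $\psi_0$ and at most $\ell$ of $\psi_1,\dots,\psi_N$. It contains every $Q_j$ with $q\in\cM_\ell$, whatever the value of $m$. By a volume argument, $\mathcal G$ has a $1/n$-net in the supremum norm with at most $N^\ell(3n)^{\ell+1}\le e^{(\ell+1)L}$ points.

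Fix $j<m$ and put $J_i=I(G_i\le j)$. For a function $g$, write $g^{(1)}=g$ and $g^{(0)}=1-g$, and define
\[
\mathrm{LR}_j(g)=\sum_i\log\{g^{(J_i)}(X_i)/F_j^{(J_i)}(X_i)\}.
\]
For a net point $g$,
\begin{align*}
E\bigg[\frac{g^{(J_1)}(X_1)+1/n}{F_j^{(J_1)}(X_1)}\bigg]^{1/2}
&=1+\frac1n-\frac12\sum_{e=0}^1\Big\|\sqrt{F_j^{(e)}}-\sqrt{g^{(e)}+1/n}\Big\|^2\\
&\le\exp\Big\{\frac1n-\frac{\|F_j-g-1/n\|^2}{12}\Big\}.
\end{align*}
Any $\tilde g\in\mathcal G$ within $1/n$ of $g$ satisfies $\tilde g^{(e)}\le g^{(e)}+1/n$ and $\|F_j-\tilde g\|^2\le2\|F_j-g-1/n\|^2+8/n^2$. Multiplying over the observations, summing over the net and applying Jensen's inequality, we obtain
\begin{equation}\label{e:offset}
E\sup_{g\in\mathcal G}\Big\{\frac12\mathrm{LR}_j(g)+\frac n{24}\|F_j-g\|^2\Big\}\le(\ell+1)L+2 .
\end{equation}

With $\theta_a=\sup_y|\theta_a(y)|$, choose $S\subset\{1,\dots,N\}$ such that $|S|\le\ell$ and $\sum_{a\notin S}\theta_a^2\le\delta(0,\ell)+1/n$. Put
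\[
f^*(y|x)=f_0(y)\Big\{1+\sum_{a\in S}\theta_a(y)\psi_a(x)\Big\}.
\]
By (ii), $f^*\ge f_0/2$. It integrates to one in $y$, because $\int f_0(y)\theta_a(y)\,dy=\ip1{\psi_a}=0$. Its bin probabilities therefore form an element $q^*$ of $\cM_\ell$. The data processing inequality and the $\chi^2$ bound on the Kullback--Leibler divergence give
\[
-\frac1nE\,\mathrm{LR}_j(Q_j^*)\le\iint\frac{(f-f^*)^2}{f^*}\,dy\,d\mu\le2\delta(0,\ell)+\frac2n .
\]
The JBCE minimizer satisfies $\sum_j\mathrm{LR}_j(\hat F_j)\ge\sum_j\mathrm{LR}_j(Q_j^*)$. Take $g=\hat F_j$ in (\ref{e:offset}) and sum over $j<m$. Since $\hat F_m=F_m=1$,
\[
\frac1m\sum_{j=1}^mE\|\hat F_j-F_j\|^2\le24\,\delta(0,\ell)+\frac{24\{(\ell+1)L+3\}}n .
\]
Finally, $\delta(0,k+\ell)\le\delta(k,\ell)$, so the right side is at most $CL\rho_0$ for the best $\ell$. The theorem follows from (\ref{e:disc}). \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
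\item Abramovich, F. and Pensky, M. (2019) Classification with many classes: challenges and pluses. \textit{Journal of Multivariate Analysis}, \textbf{174}. arXiv:1506.01567.
\item Berthet, Q. and Rigollet, P. (2013) Optimal detection of sparse principal components in high dimension. \textit{Annals of Statistics}, \textbf{41}, 1780--1815.
\item Bos, T. and Schmidt-Hieber, J. (2022) Convergence rates of deep ReLU networks for multiclass classification. \textit{Electronic Journal of Statistics}, \textbf{16}. arXiv:2108.00969.
\item Brown, L. D. and Low, M. G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. \textit{Annals of Statistics}, \textbf{24}, 2524--2535.
\item Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2018) Sample-optimal identity testing with high probability. In \textit{ICALP}.
\item Donoho, D. L. and Johnstone, I. M. (1998) Minimax estimation via wavelet shrinkage. \textit{Annals of Statistics}, \textbf{26}, 879--921.
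\item Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. \textit{Annals of Statistics}, \textbf{18}, 1416--1437.
\item Frank, E. and Hall, M. (2001) A simple approach to ordinal classification. In \textit{European Conference on Machine Learning}, 145--156.
\item Ghosh, A., Yu, B., Warmuth, M. and Bartlett, P. (2026) Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
\item Guha, E., Natarajan, S., M\"ollenhoff, T., Khan, M. E. and Ndiaye, E. (2024) Conformal prediction via regression-as-classification. arXiv:2404.08168.
\item Imani, E. and White, M. (2018) Improving regression performance with distributional losses. In \textit{ICML}.
\item Kunkel, L., Trabs, M. and Gneiting, T. (2026) Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.
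\item Li, R., Bondell, H. D. and Reich, B. J. (2019) Deep distribution regression. arXiv:1903.06023.
\item Madrid Padilla, C. M., Madrid Padilla, O. H. and Chatterjee, S. (2025) Risk bounds for distributional regression. arXiv:2505.09075.
\item Ng, A. Y. (2004) Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. In \textit{ICML}.
\item Paninski, L. (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. \textit{IEEE Transactions on Information Theory}, \textbf{54}, 4750--4755.
\item Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023) Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. \textit{International Journal of Forecasting}, \textbf{39}. arXiv:2205.04360.
\item Stewart, L., Bach, F., Berthet, Q. and Vert, J.-P. (2023) Regression as classification: influence of task formulation on neural network features. In \textit{AISTATS}.
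\item Suzuki, T. (2019) Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. In \textit{ICLR}.
\item Tsybakov, A. B. (2009) \textit{Introduction to Nonparametric Estimation}. Springer.
\item Wong, W. H. and Shen, X. (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \textit{Annals of Statistics}, \textbf{23}, 339--362.
\end{list}

\end{document}
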